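# SGD Noise Can Make an Underparameterized One-Layer Transformer DDPM Store Training Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorization in diffusion models is usually explained by the training loss: a model copies its data when it is large enough to profit from doing so. We prove that gradient noise is a separate cause.

We study a one-layer attention denoiser with $K$ learnable prototypes, trained on $N$ samples from a mixture of $M$ well-separated Gaussians in dimension $d\to\infty$. Here $K=d^{o(1)}$, while $N$ is polynomial in $d$, with a degree that can be of the order of the inverse step size. The prototypes start near the mode means, the variance parameters are held at their Bayes values, and the noise schedule is fixed and finite.

In this setting, constant-step SGD with batch size one and sampling with replacement turns exactly $K-M$ prototypes into near-copies of distinct training samples. This takes $O(N\log K)$ steps, with a constant that is exponentially large in the inverse step size, and each prototype needs $\Omega(N)$ steps. Averaging the iterates makes the copies asymptotically exact, while the training and population risks both approach the Bayes risk. When $N$ is roughly between $K\sqrt d$ and $d^{1-\Omega(1)}$, we give an initialization from which SGD produces these copies and full-batch gradient descent never produces one.

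## 1 Introduction

Diffusion models (Ho et al., 2020) learn to denoise a finite set of examples, and some of those examples can later be recovered from the trained model (Carlini et al., 2023; Somepalli et al., 2023). The standard explanation starts from the training loss. Its unconstrained minimizer is the denoiser of the empirical distribution, so a large model trained for long enough ends up copying. This account suggests two safeguards: keep the model small relative to the dataset, and stop when the held-out loss deteriorates.

Anonymous (2027) give a clean instance of the first safeguard. They train a one-layer attention denoiser with one prototype for each of the $M$ modes of a Gaussian mixture. Gradient descent sends each prototype to the empirical mean of its mode. A prototype is therefore a training sample only if its mode has a single sample, and the reconstruction advantage on training data fades once $N\gg M\sqrt d$. They leave open the case in which the numbers of prototypes and modes differ.

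In practice the number of modes is unknown, so some capacity is spare, and gradients are stochastic. We ask:

*Can training copy individual samples into a diffusion model that is far too small to fit its dataset and whose test loss is nearly optimal?*

For this same architecture, we show that the answer is yes. Table 1 places the result.

| Work | Model | Analysis | Size at which samples are fitted | Cause |
|---|---|---|---|---|
| Bonnaire et al. (2025) | Random features | Gradient flow | Width of order $N$ or more | Training loss |
| Buchanan et al. (2025) | Mixture denoiser | Loss comparison | $K=\Theta(N)$ | Training loss |
| Wu & Cao (2026) | Softmax network | Gradient descent | Width above $N$ | Training loss |
| Anonymous (2027) | Attention, $K=M$ | Gradient descent | One sample in a mode | Training loss |
| This paper | Attention, $K\ge M$ | SGD | $K=N^{o(1)}$ | Gradient noise |

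Table 1: Theoretical accounts of memorization in diffusion models.

### 1.1 Main Contributions

All results concern high-dimensional separated Gaussian mixtures, $K=d^{o(1)}$ warm-started prototypes, fixed variance parameters, and constant-step single-sample SGD. Condition 1 and Assumption 1 give the precise requirements.

1. **Every spare prototype becomes a training sample.** After $O(\log K)$ epochs, one prototype per mode remains near the mode mean. The other $K-M$ are near-copies of distinct training samples (Theorem 1). With $T$ noise levels and step size $\eta$, this holds for $N$ up to $d^{\log T/(9\eta)}$, which can be far beyond $M\sqrt d$. The linear dependence of the time on $N$ is tight (Proposition 1).

2. **Gradient noise is the cause.** For $N$ roughly between $K\sqrt d$ and $d^{1-\Omega(1)}$, we compare SGD with full-batch gradient descent on the same loss, with the same step size and initialization. Gradient descent never copies a sample (Theorem 2).

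3. **The risks do not reveal the copies.** For the averaged iterate, the training and population risks are both $(1+o(1))$ times the Bayes risk. Yet one generated sample and one denoiser query recover a training sample with probability $1-M/K-o(1)$ (Corollary 1).

### 1.2 Related Works

**Memorization in diffusion models.** Buchanan et al. (2025) study essentially the same model class. They locate a memorization transition by comparing training losses, at a size proportional to $N$. Bonnaire et al. (2025) and Favero et al. (2025) find a memorization time linear in $N$ for overparameterized models, and Latourelle-Vigeant et al. (2026) analyze the lazy regime.

The closest result on nonlinear dynamics is due to Wu & Cao (2026). They prove that gradient descent on a softmax network first generalizes and then memorizes. Their network has more features than samples, and its test loss deteriorates as it memorizes.

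Large steps have mainly been studied as a protection against memorization (Wu et al., 2025). Marion & Wu (2026) ask for a theory of the optimizer's effect along the SGD trajectory. To our knowledge, no earlier result shows that gradient noise causes a diffusion model to store samples.

**Optimization of mixture denoisers and clustering.** Shah et al. (2023) relate the DDPM gradient for separated mixtures to EM. Zhang et al. (2025) study spare components under the population loss for a single Gaussian, and Li et al. (2026) study population training of self-attention denoisers.

Our reduced process is a noisy, constant-step version of online $k$-means, whose convergence theory uses decreasing steps (Bottou & Bengio, 1995; So et al., 2022). Theorem 2 adapts the observation that most partitions are fixed points of Lloyd's algorithm in high dimension (Silva-Sánchez & Lederman, 2025; Lederman et al., 2026). We also use two known ideas. Central points are the nearest neighbors of most other points (Radovanović et al., 2010), and score matching is insensitive to isolated components (Wenliang & Kanagawa, 2020).

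## 2 Problem Formulation

**Data distribution.** As in Anonymous (2027), the means $\mu_1,\dots,\mu_M\in\mathbb R^d$ are orthogonal with $\|\mu_m\|^2=d$. The training samples are
$$x_i=\mu_{m_i}+\rho\sqrt d\,e_i,\qquad m_i\sim\mathrm{Unif}[M],\quad e_i\sim\mathcal N(0,I/d),\quad i\in[N],$$
with all variables independent.

**Learning model.** Fix a schedule $1>\bar\alpha_1>\dots>\bar\alpha_T>0$ and put
$$\sigma_t^2=\frac{1-\bar\alpha_t}{\bar\alpha_t},\qquad v_t=\frac{\sigma_t^2}{\sigma_t^2+\rho^2}.$$
After division by $\sqrt{\bar\alpha_t}$, a noisy input is $y=x+\sigma_t\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. Given prototypes $Z=(z_1,\dots,z_K)$, the denoiser is
$$f(Z;y,t)=(1-v_t)y+v_t\sum_{k=1}^K b_kz_k,\qquad b_k=\operatorname{softmax}_k\Big(-\frac{\|y-z_k\|^2}{2(\rho^2+\sigma_t^2)}\Big).\tag{1}$$

**Remark 1.** This is the one-layer, single-head Transformer of Anonymous (2027), with $K\ge M$ prototypes. Their parameter $\lambda_t$ is fixed at its large-sample limit $(\bar\alpha_t\rho^2+1-\bar\alpha_t)^{-1}$. At every noise level, (1) is the posterior mean for
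$$p_Z=\frac1K\sum_k\mathcal N(z_k,\rho^2I).$$
We therefore call a draw from $p_Z$ a *generated sample*.

**Training objective and algorithm.** The training risk is
$$L_N(Z)=\frac1{2NT}\sum_{i,t}\mathbb E_\epsilon\|f(Z;x_i+\sigma_t\epsilon,t)-x_i\|^2 .$$
As in Ho et al. (2020), each SGD step draws a uniform $i\in[N]$, a uniform $t\in[T]$ and a new noise vector $\epsilon$, all independently. It then sets
$$Z\leftarrow Z-\eta\nabla_Z\tfrac12\|f(Z;x_i+\sigma_t\epsilon,t)-x_i\|^2 .\tag{2}$$
The gradient passes through both keys and values, and is not clipped. Full-batch gradient descent (GD) uses the mean of this update, $Z\leftarrow Z-\eta\nabla L_N(Z)$.

**Generalization and memorization.** The population risk $\bar L(Z)$ is defined like $L_N$, with a new sample in place of $x_i$. Its minimum over all denoisers is $R_{\rm Bayes}$. Revealing the mode can only help, so
$$R_{\rm Bayes}\ge R_{\rm Oracle}:=\frac{\rho^2d}{2T}\sum_tv_t .$$

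**Definition 1.** A prototype $z$ is a *$\beta$-copy* of $x_i$ if $\|z-x_i\|^2\le\beta\rho^2d$.

For scale, the mode mean is at squared distance about $\rho^2d$ from $x_i$. Every other training sample is at squared distance at least about $2\rho^2d$.

## 3 Main Theoretical Results

Section 3.1 shows that SGD creates copies and that GD does not. Section 3.2 examines how the copies can be observed, and Section 3.3 describes the mechanism. The following scaling is in force throughout.

**Condition 1.** The quantities $\rho\in(0,1]$, $T\ge2$, $\eta\in(0,1/10]$, $\gamma\in(0,1/4]$ and the schedule are fixed, with $\sigma_T^2\ge2\rho^2$. As $d\to\infty$,
$$M\le K\le d^{o(1)},\qquad d^\gamma\le N\le d^{\log T/(9\eta)} .$$
SGD runs for $S=WN$ steps, where the number of epochs $W$ is a positive integer with $W\le d^{o(1)}$.

The synthetic schedule of Anonymous (2027), with $\rho=0.5$ and $T=50$, satisfies this condition. With $\eta=0.1$, it allows $N$ as large as $d^4$.

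### 3.1 Memorization under SGD and Its Absence under GD

**Assumption 1.** The initialization is independent of the SGD draws. Each prototype $k$ is attached to a mode $m(k)$, and every mode has at least one prototype. Write $u_k^0=(z_k^{(0)}-\mu_{m(k)})/(\rho\sqrt d)$. With probability $1-o(1)$, for all $i$, $m$, $k$ and $l\ne k$,
$$\|u_k^0\|^2\le\frac\eta8,\qquad |\langle u_k^0,e_i\rangle|\le d^{-2/5},\qquad\frac{|\langle u_k^0,\mu_m\rangle|}{\sqrt d}\le d^{-2/5},\qquad\|z_k^{(0)}-z_l^{(0)}\|\ge d^\gamma .$$

**Remark 2.** Training thus starts near the generalizing solution, and no prototype is aligned with any sample. By Gaussian concentration, the assumption holds for independent $z_k^{(0)}\sim\mathcal N(\mu_{m(k)},r^2I)$ with $d^{\gamma-1/2}\le r\le\rho\sqrt\eta/3$. Theorem 2 gives a second example.

**Theorem 1 (SGD copies training samples).** Suppose Condition 1 and Assumption 1 hold, and fix $\delta\in(0,1/2]$. There is a constant $C_*=(T/\eta)^{O(\eta^{-1}\log(1/\eta))}$ such that the following holds. Let
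$$\tau=C_*N\log(K/\delta),$$
and suppose $\tau\le S$. With probability at least $1-\delta-o(1)$, there are a set $\mathcal C\subset[K]$, containing all but one prototype of each mode, and distinct indices $(i_k)_{k\in\mathcal C}$, such that:

1. For $k\in\mathcal C$ and $\tau\le s\le S$, the prototype $z_k^{(s)}$ is an $(\eta/6)$-copy of $x_{i_k}$.
2. For $k\notin\mathcal C$ and $\tau\le s\le S$, we have $\|z_k^{(s)}-\mu_{m(k)}\|^2\le2\eta\rho^2d$.
3. For all $0\le s\le S$, we have $\bar L(Z^{(s)})\le(1+2\eta)R_{\rm Bayes}$.

The number of stored samples is $|\mathcal C|=K-M$. Within Condition 1, enlarging the dataset changes neither this number nor the bound on the number of epochs. A constant fraction of an epoch is also necessary.

**Proposition 1 (Lower bound on the time).** Under Condition 1 and Assumption 1, fix $k$ and $s\le S$. The probability that $z_k$ is a $\frac12$-copy of some training sample at some step up to $s$ is at most $s/(\eta N)+o(1)$.

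Removing the gradient noise removes the copies.

**Theorem 2 (GD does not copy).** Under Condition 1, suppose the samples are partitioned into $K$ cells, independently of $(e_i)$. Suppose each cell lies within one mode and has between $\sqrt d$ and $d^{1-3\gamma}$ samples. Initialize the prototypes at the cell means.

Then Assumption 1 holds, so Theorem 1 applies to SGD. In contrast, with probability $1-o(1)$, GD satisfies
$$\max_k\|z_k^{(s)}-z_k^{(0)}\|\le e^{-d^\gamma}\qquad\text{for all }s\ge0 .$$
In particular, every GD prototype stays at squared distance at least $(1-o(1))\rho^2d$ from every training sample.

**Remark 3.** Every fixed partition into $K$ cells within modes has the same expected within-cell sum of squares, $(N-K)\rho^2d$. By this measure of fit, balanced cells and singleton cells are equally good. The noise of SGD selects the singletons.

### 3.2 Exact Copies at the Bayes Risk

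Diffusion models are commonly deployed with averaged weights. Averaging removes the residual noise in Theorem 1 and preserves the copies.

**Corollary 1.** In the setting of Theorem 1, suppose $W$ is even, $W\ge\log^3d$ and $S\ge2\tau$. Let $\bar Z$ be the average of $Z^{(s)}$ over $S/2<s\le S$. With probability at least $1-\delta-o(1)$:

1. **Exact copies.** We have $\|\bar z_k-x_{i_k}\|^2=o(d)$ for $k\in\mathcal C$, and $\|\bar z_k-\mu_{m(k)}\|^2=o(d)$ for $k\notin\mathcal C$.
2. **Optimal risk.** Both $L_N(\bar Z)$ and $\bar L(\bar Z)$ equal $(1+o(1))R_{\rm Bayes}$.
3. **Reconstruction.** For $k\in\mathcal C$ and each $t$, with probability $1-o(1)$ over $\epsilon$,
$$\|f(\bar Z;x_{i_k}+\sigma_t\epsilon,t)-x_{i_k}\|^2=(1-v_t+o(1))\,v_t\rho^2d .$$
4. **Extraction.** Draw $y\sim p_{\bar Z}$ and set $\hat x=\big(f(\bar Z;y,T)-(1-v_T)y\big)/v_T$. With probability at least $1-M/K-o(1)$, we have $\min_i\|\hat x-x_i\|^2=o(d)$.

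The oracle squared error at level $t$ is $v_t\rho^2d$, so part 3 beats the oracle by a constant factor. The copied samples are thus memorized in the reconstruction sense of Anonymous (2027). They form a vanishing fraction of the dataset, however, so a memorization rate averaged over samples does not register them.

### 3.3 Memorization Mechanism: Prototype Starvation

Under SGD, a prototype is a moving average of the samples it has recently received. Define
$$a_t=\eta v_t^2,\qquad h_t=\eta\sqrt{v_t^3(1-v_t)} .$$

**Proposition 2.** Under Condition 1 and Assumption 1, with probability $1-o(1)$, the first $S$ SGD iterates stay within distance $1/d$ of the *hard process* $\tilde z_k=\mu_{m(k)}+\rho\sqrt d\,u_k$ of Appendix A. In that process, each step moves one prototype by
$$u_k\leftarrow(1-a_t)u_k+a_te_i-h_t\epsilon/\sqrt d .\tag{3}$$
Up to $O(d^{-1/3})$, the prototype that moves maximizes $2\langle u_k,e_i\rangle-\|u_k\|^2$ within the mode of $x_i$.

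This rule produces copies in three stages.

**Parking.** A sample that has not been seen recently is nearly orthogonal to every $u_k$, so it goes to the prototype of smallest norm. That norm fluctuates because $t$ is random. When it rises above another prototype's norm, the other prototype takes over. Soon all but one prototype of the mode are parked near the largest norm these fluctuations can reach, and they rarely receive new samples.

**Starvation.** A parked prototype still attracts the sample on which it has the most weight, and that sample returns about once per epoch. Receiving it again can push the norm above the range of the fluctuations. The prototype then attracts only samples it already holds.

**Locking.** Chance repetitions concentrate the weight on one sample. Such a prototype has norm close to one, so it attracts no other sample and remains a copy.

New test samples go to the one prototype that is not starved, which is why the population risk stays small.

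### 3.4 Proof Idea, Technical Novelty, and Limitations

**Proof idea.** We first analyze the hard process. A logarithmic potential shows that parking is completed between consecutive repetitions of remembered samples (Lemma 2). From a parked state, a bounded number of favorable repetitions locks a prototype. Only a bounded number of samples can interfere, so the success probability does not depend on $N$, $K$ or $d$ (Lemma 3).

**Technical novelty.** The main obstacle is the gradient through the keys. When two attention logits nearly tie, it can exceed the gradient through the values by a factor of order $d$. Gaussian anti-concentration bounds the chance of a tie by about $d^{-1/2}$ per step at best, which does not suffice for $N\gg\sqrt d$ steps. We show that the random choice of $t$ keeps the norms apart, so that only $d^{o(1)}$ steps of the whole run are expected to be at risk (Lemma 1). The repeated updating of the smallest norm resembles the extremal dynamics of Bak & Sneppen (1993).

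**Limitations.** We do not treat trainable variances, larger batches, sampling without replacement, or noise levels that grow with $d$. The constant $C_*$ is very large, and we do not claim that it is sharp. The comparison with GD covers only the cell sizes in Theorem 2.

The copies reside in the weights. A generated sample adds noise of variance $\rho^2$ to a copy, and the query in Corollary 1 removes that noise.

We report no experiments and make no claim about deep networks. For large U-Nets, Marion & Wu (2026) find that batch size has little effect on the normalized onset of memorization.

## 4 Conclusion

In a warm-started one-layer attention denoiser on high-dimensional Gaussian mixtures, constant-step single-sample SGD fills every spare prototype with a training sample. This happens although the model is far smaller than the dataset and the test loss stays near optimal. In this model, therefore, neither limited capacity nor held-out loss is a safeguard against storing samples. Extending the analysis to minibatches and deeper architectures is the natural next step.

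## References

Anonymous. Finite-sample training, memorization, and generalization in Transformer DDPMs. Submitted to ICLR, 2027.

P. Bak and K. Sneppen. Punctuated equilibrium and criticality in a simple model of evolution. *Physical Review Letters*, 71, 1993.

T. Bonnaire, R. Urfin, G. Biroli, and M. Mézard. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. arXiv:2505.17638, 2025.

L. Bottou and Y. Bengio. Convergence properties of the k-means algorithms. *NIPS 7*, 1995.

S. Buchanan, D. Pai, Y. Ma, and V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689, 2025.

N. Carlini et al. Extracting training data from diffusion models. *USENIX Security*, 2023.

A. Favero, A. Sclocchi, and M. Wyart. Bigger isn't always memorizing: Early stopping overparameterized diffusion models. Preprint, 2025.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

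H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

H. Li, H. Min, and R. Vidal. Transformers learn the optimal DDPM denoiser for multi-token GMMs. arXiv:2604.10074, 2026.

P. Marion and Y.-H. Wu. Understanding diffusion models requires rethinking (again) generalization. arXiv:2605.06077, 2026.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

K. Shah, S. Chen, and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.

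D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

G. So, G. Mahajan, and S. Dasgupta. Convergence of online k-means. arXiv:2202.10640, 2022.

G. Somepalli, V. Singla, M. Goldblum, J. Geiping, and T. Goldstein. Diffusion art or digital forgery? Investigating data replication in diffusion models. *CVPR*, 2023.

L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

L. Wu and Y. Cao. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947, 2026.

Y.-H. Wu, P. Marion, G. Biau, and C. Boyer. Taking a big step: Large learning rates in denoising score matching prevent memorization. *COLT*, 2025.

Y. Zhang, W. Xu, M. Zhou, M. Fazel, and S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.

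---

Appendix A defines the hard process and states three key lemmas. Appendix B derives the main results from them, and Appendix C proves the lemmas.

## A Preliminaries

Throughout, $d$ is sufficiently large. Constants $c,C>0$ and implied constants may depend on the fixed quantities in Condition 1, except that the constants in the exponents of $C_*$ and $p$ are absolute. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### A.1 Geometry and Gradients

Let $\epsilon_s$ be the noise at step $s$, and let $g_s=\epsilon_s/\sqrt d$. Let $\mathcal G$ be the event that:

- the bounds of Assumption 1 hold, and each mode has at least $N/(2M)$ samples;
- the Gram matrix of all the vectors $e_i$, $g_s$ ($s\le S$) and $\mu_m/\sqrt d$ is entrywise within $d^{-2/5}$ of the identity;
- $|\langle g_s,u_k^0\rangle|\le d^{-2/5}$ for all $s\le S$ and all $k$.

There are polynomially many constraints, so the Chernoff and Bernstein inequalities show that $\mathcal G$ holds w.h.p.

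With $\hat z=\sum_lb_lz_l$, differentiating (1) gives
$$\nabla_{z_l}\tfrac12\|f-x\|^2=v_tb_l(f-x)+\frac{v_tb_l}{\rho^2+\sigma_t^2}\langle z_l-\hat z,f-x\rangle(y-z_l).$$
Suppose $x$, $y$ and all prototypes have norm at most $A$, where $A\ge1$. For any $k$ we have $\|z_k-\hat z\|\le2A(1-b_k)$, and $b_l\le1-b_k$ for $l\ne k$. Hence, for all $l$,
$$\Big\|\nabla_{z_l}\tfrac12\|f-x\|^2-\mathbf 1_{l=k}\,v_t\big((1-v_t)y+v_tz_k-x\big)\Big\|\le CA^3(1-b_k).\tag{4}$$
We call the subtracted term the *hard gradient* for prototype $k$. A step of size $\eta$ against it is exactly (3).

### A.2 The Hard Process

Each prototype carries a vector $u_k$, weights $w_k\in\mathbb R^N_{\ge0}$ and a scalar $\nu_k$. Initially $u_k=u_k^0$, $w_k=0$ and $\nu_k=\|u_k^0\|^2$. Define
$$q_k=\sum_iw_{ki}^2+\nu_k,\qquad F_k(i)=2w_{ki}-q_k,\qquad\theta=d^{-1/3}.$$
We call $F_k(i)$ the *score* of prototype $k$ on sample $i$.

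The process uses the same draws as SGD and is defined for all $s\ge1$. When sample $i$ is drawn, a prototype of mode $m_i$ is *admissible* if its score is within $\theta$ of the best score in that mode. The step is *contested* if two or more prototypes are admissible.

The *winner* is the admissible prototype whose $\tilde z_k$ is nearest to $y$. Only the winner changes. It is updated by (3) and by
$$w_k\leftarrow(1-a_t)w_k+a_t\mathbf 1_i,\qquad\nu_k\leftarrow(1-a_t)^2\nu_k+h_t^2,$$
where $\mathbf 1_i$ is the $i$-th coordinate vector. All ties in definitions are broken by index.

Unrolling (3) gives
$$u_k=\pi_ku_k^0+\sum_iw_{ki}e_i-\sum_r\xi_{kr}g_r,$$
where $r$ ranges over the past wins of $k$. The coefficients are nonnegative and satisfy
$$\pi_k+\sum_iw_{ki}=1,\qquad\sum_r\xi_{kr}\le\max_t\frac{h_t}{a_t},\qquad\nu_k=\pi_k^2\|u_k^0\|^2+\sum_r\xi_{kr}^2 .$$
Therefore, on $\mathcal G$ and up to step $S$,
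$$\|u_k\|^2=q_k+O(d^{-2/5}),\qquad\langle u_k,e_i\rangle=w_{ki}+O(d^{-2/5}).\tag{5}$$
For the same reason, the input $y$ of the current step satisfies
$$\frac{\|y-\tilde z_k\|^2}{\rho^2d}=1+\frac{\sigma_t^2}{\rho^2}+O(d^{-2/5})+\begin{cases}-F_k(i),&m(k)=m_i,\\ 2/\rho^2+q_k,&m(k)\ne m_i.\end{cases}\tag{6}$$

The update of $\nu_k$ has fixed point $\eta v_t(1-v_t)/(2-a_t)\le\eta/7$. So, at all times,
$$\nu_k\le\eta/7,\qquad q_k\le\max_iw_{ki}+\eta/7 .\tag{7}$$

Write $a=a_T$ and define
$$\bar q=\frac{\eta v_T}{2-a},\qquad D_k=\bar q-q_k .$$
We call $D_k$ the *deficit* of $k$. Since $v_T\ge2/3$, we have $\eta/3\le\bar q\le\eta/1.9$. Using $a_t^2+h_t^2=\eta^2v_t^3$, the winner's deficit becomes
$$D_k'=(1-a_t)^2D_k+\Gamma_t-2a_t(1-a_t)w_{ki},\qquad\Gamma_t=a_t(2-a_t)\Big(\bar q-\frac{\eta v_t}{2-a_t}\Big).\tag{8}$$
The map $v\mapsto\eta v/(2-\eta v^2)$ is strictly increasing. Hence $\Gamma_T=0$ and $\Gamma:=\min_{t<T}\Gamma_t>0$. We will also use $|\log(1-a)|\le1.06\,a$.

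### A.3 Key Lemmas

Condition on the training set and on an initialization satisfying the bounds of Assumption 1. Fix a mode with $n\ge N/(2M)$ samples and $K_m$ prototypes. **In the three lemmas we count only the steps and prototypes of this mode.** Its draws $(i,t)$ are independent and uniform. Put $H=2Wn$. By a Chernoff bound, w.h.p. every mode has at most its own $H$ steps among the $S$ steps of SGD.

Set
$$B=\lceil\log^2d\rceil,\qquad\Lambda=\lceil d^{\gamma/2}\rceil,\qquad\ell_0=\Big\lceil\frac{\gamma\log d}{8\log T}\Big\rceil,\qquad\zeta_0=\frac\Gamma2(1-a)^{2\ell_0}.$$
Then $\zeta_0\to0$ and $\zeta_0\ge cd^{-1/100}$. In particular, $\Lambda\theta/\zeta_0\to0$.

We use the following terms.

- The *memory* of a prototype is the set of samples drawn in its last $B$ wins. Any other sample has weight at most $(1-a_1)^B\le\theta/2$ in that prototype.
- A step is a *repeat* if its sample is in some memory, and is *fresh* otherwise. Given the past, a repeat has probability at most $KB/n$.
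- $X$ and $Y$ are the largest and second largest deficits, with $Y=-\infty$ if $K_m=1$.
- A state is *regular* if the memories are pairwise disjoint, $X\ge-\zeta_0$, and $Y\le\zeta_0$.
- A prototype $k$ is *locked on $i$* if $w_{ki}\ge1-\eta/4$.

**Lemma 1.** The expected number of contested steps among the first $H$ is at most $d^{o(1)}$.

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-d^{-\gamma/8+o(1)}$ on which the following hold through step $H$.

(a) The state is regular whenever the last $\Lambda$ steps were fresh. This includes the state just before each repeat.

(b) At all times, $\min_kq_k\le1.1\eta$.

(c) Once a prototype is locked on $i$, it wins exactly the steps that draw $i$, and it stays locked. No two prototypes are locked on the same sample, and at least one prototype is never locked.

**Lemma 3.** There is $p=(\eta/T)^{O(\eta^{-1}\log(1/\eta))}$ with the following property. For each integer $j\ge0$ with $(2j+1)n\le H$, the probability that at least two prototypes have never been locked by step $(2j+1)n$ is at most $K_m(1+p)^{-j}+d^{-\gamma/9}$.

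## B Proof of Main Theorems

### B.1 Proof of Proposition 2

**Separation.** On $\mathcal G$, any two prototypes of the hard process remain at least $d^\gamma$ apart. If neither has moved, this is Assumption 1. Otherwise, suppose $k$ last moved at step $r$, with noise level $t$. Then $\langle u_k,g_r\rangle=-h_t+o(1)$. The inner products of $g_r$ with every other $u_l$ and every $\mu_m/\sqrt d$ are $o(1)$. So $\|\tilde z_k-\tilde z_l\|\ge c\sqrt d$.

**No near ties.** Call a step a *near tie* if it is contested and two prototypes at distance at least $d^\gamma$ satisfy
$$\big|\|y-\tilde z_k\|^2-\|y-\tilde z_l\|^2\big|\le\log^2d .$$
Whether a step is contested is determined before its noise is drawn. Given the past and $(i,t)$, the difference of squared distances is Gaussian with standard deviation $2\sigma_t\|\tilde z_k-\tilde z_l\|$. A contested step is therefore a near tie with conditional probability at most $CK^2d^{-\gamma}\log^2d$. By Lemma 1, summed over the modes, w.h.p. no near tie occurs by step $S$.

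On this event and $\mathcal G$, the winner is nearer to $y$ than every other prototype by at least $\log^2d$ in squared distance. There are three cases.

- For another admissible prototype, this is the absence of near ties.
- For an inadmissible prototype of the same mode, (6) gives a gap of at least $\rho^2d(\theta-O(d^{-2/5}))$ to the prototype with the best score. The winner is at least as near as that prototype.
- For a prototype of another mode, (6), (7) and $\rho\le1$ give a gap of at least $cd$.

**Tracking.** Suppose SGD is within $1/d$ of the hard process before a step. All relevant vectors have norm $O(\sqrt d)$, so the gaps change by $o(1)$. The winner therefore has attention weight at least $1-Ke^{-c\log^2d}$. By (4), the SGD update differs from the hard update with the same winner by $d^{-\omega(1)}$.

With the winner and the draws fixed, the hard update is nonexpansive in each prototype. By induction, the error after $S$ steps is at most $Sd^{-\omega(1)}\le1/d$. The last sentence of the proposition follows from (5). ∎

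### B.2 Proof of Theorem 1

Take $j=\lceil\log(K/\delta)/\log(1+p)\rceil$. Choose $C_*=20/p$, so that $(4j+2)N\le\tau\le S$. W.h.p., each mode with $n$ samples has had at least $(2j+1)n$ steps by time $\tau$.

Apply Lemmas 2 and 3 to every mode. With probability at least $1-\delta-o(1)$, all but exactly one prototype of each mode are locked on fixed, distinct samples throughout $[\tau,S]$. Let $\mathcal C$ be the set of locked prototypes. We also work on $\mathcal G$ and on the event of Proposition 2.

**Part 1.** If $k$ is locked on $i$, then (5) and (7) give
$$\frac{\|z_k-x_i\|^2}{\rho^2d}=(1-w_{ki})^2+\sum_{i'\ne i}w_{ki'}^2+\nu_k+o(1)\le\frac{\eta^2}8+\frac\eta7+o(1)\le\frac\eta6 .$$

**Part 2.** Locked prototypes have $q_k>0.9$. So the remaining prototype has $q_k\le1.1\eta$ by Lemma 2(b), and (5) gives the claim.

**Part 3.** Fix an iterate. Draw a new sample $x=\mu_m+\rho\sqrt d\,e$ and new noise $\sqrt d\,g$. Except with probability $d^{-\omega(1)}$, up to errors $O(d^{-2/5})$, the vectors $e$ and $g$ are orthonormal and are orthogonal to all $u_k$ and $\mu_{m'}/\sqrt d$.

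In that case (6) holds with score $-q_k$. All but $d^{-\omega(1)}$ of the attention then lies on prototypes of mode $m$ with $q_k\le1.1\eta+\theta$. By convexity, $\hat u=(\hat z-\mu_m)/(\rho\sqrt d)$ satisfies $\|\hat u\|^2\le1.1\eta+o(1)$, and its inner products with $e$ and $g$ are $o(1)$. Since $(1-v_t)\sigma_t^2=v_t\rho^2$,
$$\frac{\|f-x\|^2}{\rho^2d}=v_t^2(1+\|\hat u\|^2)+v_t(1-v_t)+o(1)\le v_t(1+1.1\eta)+o(1).\tag{9}$$
The loss is always $O(d+\|x\|^2+\|\epsilon\|^2)$, so the exceptional event contributes $o(1)$ by Cauchy–Schwarz. Averaging over $t$ gives $\bar L\le(1+2\eta)R_{\rm Oracle}\le(1+2\eta)R_{\rm Bayes}$. ∎

### B.3 Proof of Proposition 1

One step raises a weight by at most $\eta$. For a weight of prototype $k$ to exceed $2\eta$, some step must therefore draw a sample with $w_{ki}>\eta$. There are at most $1/\eta$ such samples at any time, so this happens within $s$ steps with probability at most $s/(\eta N)$.

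Otherwise, on $\mathcal G$ and the event of Proposition 2, every $i$ satisfies
$$\|z_k-x_i\|^2\ge\big((1-2\eta)^2-o(1)\big)\rho^2d>\rho^2d/2 .\qquad∎$$

### B.4 Proof of Theorem 2

Let $n_k$ be the size of cell $k$. Until the last step of the proof, $z_k$ denotes its mean.

**Assumption 1.** W.h.p., all $|\langle e_i,e_{i'}\rangle|$ with $i\ne i'$ and all $|\langle e_i,\mu_m\rangle|/\sqrt d$ are at most $d^{-0.45}$, and all $\|e_i\|^2$ are $1+o(1)$. Since $n_k\ge\sqrt d$, this gives $\|u_k^0\|=o(1)$ and both inner-product bounds.

For distinct cells $k,l$ of one mode, put $\kappa=1/n_k+1/n_l$, so that $d\kappa\ge2d^{3\gamma}$. Then $z_k-z_l\sim\mathcal N(0,\rho^2\kappa I)$, and w.h.p. $\|z_k-z_l\|^2=(1+o(1))\rho^2d\kappa$. For cells of different modes, $\|z_k-z_l\|^2=(2+o(1))d$. Thus Assumption 1 holds.

**Margins.** For $i$ in cell $k$ and $l\ne k$, put
$$\Delta_{il}=\|x_i-z_l\|^2-\|x_i-z_k\|^2=\langle z_k-z_l,\,2x_i-z_k-z_l\rangle .$$
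Within one mode, this is a sum of $d$ independent products of two centered, jointly Gaussian variables. The two factors have covariance $\rho^2\kappa$. Their variances are $\rho^2\kappa$ and at most $5\rho^2$. Bernstein's inequality gives
$$\Delta_{il}=\rho^2d\kappa+O(\sqrt{d\kappa}\log d)$$
for all $i$ and $l$, w.h.p. Across modes, $\Delta_{il}=(2+o(1))d$. In both cases,
$$\Delta_{il}\ge\tfrac12\|z_k-z_l\|^2\ge cd^{3\gamma},\tag{10}$$
and this remains true if each prototype moves by at most $1/d$.

**Stability.** Noise adds $2\sigma_t\langle\epsilon,z_k-z_l\rangle$ to $\Delta_{il}$. By (10), all margins of a given sample keep half their size except with probability $e^{-cd^{3\gamma}}$. Hence $\mathbb E(1-b_k)^2\le e^{-cd^{3\gamma}}$ for samples of cell $k$.

The hard gradient has mean $v_t^2(z_k-x_i)$. By (4) and Cauchy–Schwarz, whenever all prototypes are within $1/d$ of their initial values,
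$$\Big\|\nabla_{z_k}L_N(Z)-\frac{n_k\sum_tv_t^2}{NT}\,(z_k-z_k^{(0)})\Big\|\le e^{-2d^\gamma}.$$
A GD step therefore gives
$$\|z_k^{(s+1)}-z_k^{(0)}\|\le(1-c/N)\|z_k^{(s)}-z_k^{(0)}\|+e^{-2d^\gamma}.$$
By induction, the displacement never exceeds $CNe^{-2d^\gamma}\le e^{-d^\gamma}$. The last claim of the theorem follows from $\|u_k^0\|=o(1)$. ∎

### B.5 Proof of Corollary 1

**Part 1.** After step $S/2\ge\tau$, each $k\in\mathcal C$ wins exactly the draws of $i_k$. The remaining prototype of each mode wins all other draws from that mode.

Put $\Lambda_k=NB$ for $k\in\mathcal C$, and $\Lambda_k=MB$ otherwise. Draws after $S/2$ are independent of the past. So w.h.p. each $k$ wins at least once in every $\Lambda_k$ consecutive steps of $(S/2,S]$, and no sample is drawn more than $2W$ times.

Unroll (3) from step $S/2$ and average. The starting value and each later increment are multiplied by a factor of at most
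$$\chi_k=\frac2S\sum_{r\ge0}(1-a_1)^{\lfloor r/\Lambda_k\rfloor}=\frac{2\Lambda_k}{a_1S}.$$

For $k\in\mathcal C$, apply this to $u_k-e_{i_k}$. Its only increments are the noise terms $-h_tg_s$, and $\chi_k=O(B/W)=o(1)$. For $k\notin\mathcal C$, apply it to $u_k$. Each $e_i$ then gets a total coefficient of at most $2W\chi_k=O(MB/N)=o(1)$.

In both cases, the average is a vector of norm $o(1)$ plus a combination of the $e_i$ and $g_s$. The coefficients of this combination have maximum absolute value $o(1)$ and absolute sum $O(1)$. On $\mathcal G$, its squared norm is therefore $o(1)$.

**Part 2.** Consider a new or uncopied sample. By part 1, except with probability $d^{-\omega(1)}$, the prototype near its mode mean is nearest to the noisy input by a margin of $cd$. So (9) applies with $\|\hat u\|=o(1)$. Copied samples contribute $O(Kd/N)=o(d)$ to $L_N$. Both risks thus equal $(1+o(1))R_{\rm Oracle}$. The claim follows because $R_{\rm Oracle}\le R_{\rm Bayes}\le\bar L(\bar Z)$.

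**Parts 3 and 4.** By part 1, the averaged prototypes are pairwise at least $c\sqrt d$ apart. Consider an input equal to $\bar z_k$, plus a fixed vector of norm $o(\sqrt d)$, plus independent isotropic Gaussian noise of constant variance. W.h.p., it gives $\hat z=\bar z_k+o(1)$.

In part 3, the error is then $(1-v_t)\sigma_t\epsilon+o(\sqrt d)$, which has the stated squared norm. In part 4, $\hat x=\hat z$, and the generating component lies in $\mathcal C$ with probability $1-M/K$. ∎

## C Proof of Key Lemmas

### C.1 Two Deterministic Estimates

**The largest deficit.** Call a step *plain* if its sample is outside the winner's memory. Every fresh step is plain.

An admissible prototype with $w_{ki}\le\theta/2$ satisfies $\theta-q_k\ge-\min_lq_l-\theta$. So the winner of a plain step has
$$D_k\ge X-2\theta .\tag{11}$$
In a fresh step, (11) holds for every admissible prototype.

Call a state *close* if $Y\ge X-2\theta$. A fresh step can be contested only in a close state. In a state that is not close, a plain step is won by the prototype with the largest deficit.

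By (8) and (11), each plain step satisfies
$$X'\ge(1-a_t)^2X+\Gamma_t-3\theta .\tag{12}$$
Iterate this inequality, using $X\ge-2$ and $(1-a_1)^B\le\theta$. If the last $B$ steps were plain, then
$$X\ge-C\theta .\tag{13}$$
If, in addition, one of the last $\ell\le B$ steps had $t<T$, then
$$X\ge\Gamma(1-a)^{2\ell}-C\theta .\tag{14}$$

**A potential.** For $d^{-1/4}\le\zeta<1$, define
$$\phi(D)=\log\max\{D,\zeta/4\},\qquad\Psi=\sum_k\phi(D_k),\qquad\Phi=\Psi-\phi(X)=\min_l\sum_{k\ne l}\phi(D_k).$$
The function $\phi$ is nondecreasing and $(4/\zeta)$-Lipschitz. Its values on deficits lie in an interval of length $\log(4/\zeta)\le\log d$. We record four properties.

**(P1)** $\Phi$ lies in an interval of length $K\log d$, and any step changes it by at most $\log d$. This holds because a step changes only one deficit.

**(P2)** A fresh step from a state that is not close increases neither $\Phi$ nor $Y$. From a close state, it increases them by at most $8\theta/\zeta$ and $2\theta$, respectively.

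To see this, let $k$ be the winner. The other deficits do not change, so $\Phi'\le\Psi-\phi(D_k)$ and $Y'\le\max_{l\ne k}D_l$. If the state is not close, these bounds equal $\Phi$ and $Y$. If it is close, use (11) and $X\le Y+2\theta$.

**(P3)** If $Y\ge3\zeta/4$, a fresh step with $t=T$ lowers $\Psi$ by at least $2a$.

Indeed, the winner has $D_k\ge\zeta/2$ by (11). Also $D_k'\le(1-a)^2D_k$ by (8), and $(1-a)^2D_k\ge\zeta/4$.

**(P4)** If the state in (P3) is also close, the step lowers $\Phi$ by at least $2a-8\theta/\zeta$. This follows from (P3), because $X'\ge Y\ge X-2\theta$.

### C.2 Proof of Lemma 1

Take $\zeta=d^{-1/4}$. Among the first $H$ steps, let

- $N_1$ count the repeats;
- $N_2$ count the fresh steps from close states with $Y<\zeta$;
- $N_3$ count the fresh steps from close states with $Y\ge\zeta$.

Every contested step is counted by one of these. First, $\mathbb EN_1\le HKB/n=2WKB$.

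Next, let $\ell$ be the largest integer with $\Gamma(1-a)^{2\ell}\ge2\zeta$. Then
$$\frac{\log d}{8.5\,\eta}-C\le\ell\le B .$$
A step counted by $N_2$ has $X<\zeta+2\theta$. By (14), either it is among the first $B$ steps, or it is within $B$ steps after a repeat, or the preceding $\ell$ steps all had $t=T$. Hence
$$\mathbb EN_2\le B(1+\mathbb EN_1)+HT^{-\ell}\le d^{o(1)}.$$
The last inequality uses $H\le2Wd^{\log T/(9\eta)}$.

Finally, whether a step is counted by $N_3$ depends on the past and on $i$, but not on $t$. By (P2) and (P4), the conditional expected change of $\Phi$ in such a step is at most $-2a/T+8\theta/\zeta\le-a/T$. Steps counted by $N_1$ or $N_2$ raise $\Phi$ by at most $\log d$. The remaining steps do not raise it. Summing and using (P1) gives
$$\frac aT\,\mathbb EN_3\le(K+\mathbb EN_1+\mathbb EN_2)\log d\le d^{o(1)}.\qquad∎$$

### C.3 Proof of Lemma 2

Let $\mathcal E$ be the event that the first $H$ steps have the following properties.

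- **(E1)** Every repeat is preceded by at least $\Lambda$ consecutive fresh steps.
- **(E2)** For every repeat at a step $r$, the interval $[r-B,r+B]$ contains no $\ell_0$ consecutive steps with $t=T$.
- **(E3)** Every $\Lambda$ consecutive steps contain at least $KB$ disjoint blocks of $2\ell_0$ consecutive steps with $t=T$.

Property (E1) fails with probability at most
$$\Lambda KB/n+H\Lambda(KB/n)^2\le d^{-\gamma/2+o(1)}.$$

The sample drawn at step $r$ is independent of the past together with the entire sequence of noise levels. So (E2) fails with probability at most
$$H(KB/n)(2B+1)T^{-\ell_0}\le d^{-\gamma/8+o(1)}.$$

For (E3), divide a window into blocks of length $2\ell_0$. The number of blocks with $t=T$ throughout is binomial with mean $d^{\gamma/4-o(1)}$. A Chernoff bound and a union bound over windows give failure probability $d^{-\omega(1)}$.

We now work on $\mathcal E$.

**Part (a): deficits.** Suppose the last $\Lambda$ steps were fresh. Then $X\ge-\zeta_0$ by (13).

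Suppose, for a contradiction, that $Y>\zeta_0$, and use the potential with $\zeta=\zeta_0$. By (P2), $Y\ge\zeta_0-2\Lambda\theta\ge3\zeta_0/4$ throughout the window. By (P3), each block in (E3) lowers $\Psi$ by at least $4a\ell_0$. Over the same block, $\phi(X)$ changes by at most
$$\log(4/\zeta_0)\le2.12\,a\ell_0+C .$$
So each block lowers $\Phi$ by at least $1$. The other steps raise $\Phi$ by at most $8\Lambda\theta/\zeta_0\le1$ in total. The net decrease is at least $KB-1>K\log d$, which contradicts (P1).

**Part (a): memories.** Memories start empty, and fresh steps create no overlap. We argue by induction over the repeats.

Suppose the memories are disjoint before a repeat at step $r$, whose sample $i$ is in the memory of $k$. If $k$ wins, they remain disjoint.

Suppose instead that $l\ne k$ wins. Then step $r$ is plain. By (E1), (E2) and (14), we have $X\ge2\zeta_0-C\theta$ before each of the steps $r,\dots,r+B$. Before step $r$ we also have $Y\le\zeta_0$, by the bound on deficits just proved. So (11) forces $l$ to be the prototype with the largest deficit, and all other deficits are at most $\zeta_0$.

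Those other deficits do not change while $l$ wins. Hence, by (11) again, $l$ wins each of the steps $r+1,\dots,r+B$. These steps are fresh, so $i$ leaves the memory of $l$. Disjointness is thus restored within $B\le\Lambda$ steps, which proves (a).

**Part (b).** Initially $X>0$. By (12), during a stretch of fresh steps that starts from a value $X_0$, we have $X\ge\min\{X_0,0\}-C\theta$.

Just before a repeat, $\min_kq_k\le\bar q+\zeta_0$ by (a). Since $w_{ki}\le\sqrt{q_k}$, any update satisfies $\sqrt{q_k'}\le\sqrt{q_k}+\eta$. Therefore, at all times,
$$\min_kq_k\le\big(\sqrt{\eta/1.9}+\eta\big)^2+o(1)\le1.1\eta .$$

**Part (c).** Let $k$ be locked on $i$. For $i'\ne i$,
$$F_k(i')\le\eta/2-(1-\eta/4)^2<-0.9 .$$
By (b), the best score is at least $-1.1\eta$. So $k$ never wins $i'$, and its weight on $i$ never decreases.

Every draw of $i$ is a repeat. By (a), all other prototypes then have score at most $\theta$, while (7) gives $F_k(i)>0.9$. So $k$ wins.

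A second prototype could become locked on $i$ only by winning a draw of $i$, which is impossible. Finally, locked prototypes keep $q_k>0.9$, so (b) shows that some prototype is never locked. ∎

### C.4 Proof of Lemma 3

Put
$$\omega=\frac{a\eta}{20},\qquad Q=\Big\lceil\frac1a\log\frac4\eta\Big\rceil,\qquad p_0=\Big(\frac\omega{8T}\Big)^Q,\qquad p=\frac{p_0}{T(Q+1)} .$$
Since $a\ge4\eta/9$, the constant $p$ has the stated form.

**Attempts.** Consider a regular state, and let $l$ have the largest deficit. Let $k\ne l$ be a prototype that has never been locked, and let $i$ be its heaviest sample. An *attempt* by $k$ starts if the next step draws $(i,T)$.

Call a later step *critical* if its sample currently has weight above $\omega$ in $k$ or in $l$. The attempt *succeeds* if the next $Q$ critical steps all draw $(i,T)$ and all occur within $n$ steps.

**A successful attempt locks $k$.** Consider the following property:

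(∗) $D_k\le\zeta_0$, sample $i$ is a heaviest sample of $k$, and every other prototype has weight at most $\theta/2$ on $i$.

By (7) and $\bar q\ge\eta/3$, the first two clauses imply
$$w_{ki}\ge q_k-\frac\eta7\ge\frac\eta6,\qquad F_k(i)\ge q_k-\frac{2\eta}7\ge\frac\eta{21}-\zeta_0>2\theta .$$
At the start, the first two clauses hold because $Y\le\zeta_0$. So $i$ is in the memory of $k$, and disjointness gives the third clause.

Under (∗), all other prototypes have score at most $\theta$ on $i$. So $k$ wins a draw of $(i,T)$. This preserves (∗), and (8) gives
$$D_k'\le\zeta_0-2a(1-a)\eta/6\le\zeta_0-6\omega\le-5\omega .$$

After the starting step we therefore have (∗), $D_k\le-5\omega$ and $D_l\ge-2\omega$. As just shown, further draws of $(i,T)$ preserve these three properties.

Noncritical steps preserve them too. Such a step has a sample $i'\ne i$, so no prototype gains weight on $i$. Moreover,
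$$F_k(i')\le2\omega-\bar q-5\omega,\qquad F_l(i')\ge-\bar q-2\omega .$$
Since $\omega>\theta$, prototype $k$ is not admissible. If $l$ wins, then (8) gives
$$D_l'\ge-2\omega(1-a_t)^2-2a_t\omega\ge-2\omega .$$

Thus, during a successful attempt, $k$ wins exactly the $Q+1$ draws of $(i,T)$. At the end, $1-w_{ki}\le(1-a)^Q\le\eta/4$, so $k$ is locked.

**Probability of success.** At any time, at most $2/\omega$ samples can make a step critical. Let $n'=\lceil\omega n/4\rceil$. For $r<n'$, the probability of no critical step among the next $r$ steps is at least $1-2r/(\omega n)\ge1/2$.

So, given any history in which the attempt has not failed, the next critical step occurs within $n'$ steps and draws $(i,T)$ with probability at least
$$\frac{n'}{2nT}\ge\frac\omega{8T}.$$
Also $Qn'\le n$, because $Q\omega/4<1/2$. Each attempt therefore succeeds with conditional probability at least $p_0$.

**Counting.** Let $V_r$ be the number of prototypes that have never been locked by step $r$. By Lemma 2(a), for $\Lambda\le r\le H$, the state after step $r$ fails to be regular with probability at most
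$$\varepsilon_1:=\Pr(\mathcal E^c)+\Lambda KB/n\le d^{-\gamma/8+o(1)}.$$
In a regular state, at least $V_r-1$ prototypes can start an attempt, and each does so with probability $1/(nT)$.

Let $n\le r\le H-2n$. Since $V$ is nonincreasing, the expected number of successful attempts that start in $(r,r+n]$ is at least
$$\frac{p_0}T\big(\mathbb EV_{r+2n}-1-K\varepsilon_1\big).$$

Each of these attempts belongs to a prototype that is first locked in $(r,r+2n]$. It starts at one of that prototype's last $Q+1$ wins up to and including the locking step. So there are at most $(Q+1)(V_r-V_{r+2n})$ such attempts.

With $U_r=\mathbb EV_r-1-K\varepsilon_1$, the two bounds give $U_r-U_{r+2n}\ge p\,U_{r+2n}$. Hence
$$U_{(2j+1)n}\le K_m(1+p)^{-j}.$$
By Lemma 2(c), $\Pr(V_r=0)\le\varepsilon_1$. Therefore, at $r=(2j+1)n$,
$$\Pr(V_r\ge2)\le\mathbb E[V_r-1]+\Pr(V_r=0)\le K_m(1+p)^{-j}+(K+1)\varepsilon_1\le K_m(1+p)^{-j}+d^{-\gamma/9}.\qquad∎$$
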